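# On Competing with Randomized Finite-State Experts by Counting Records

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Merhav, Ordentlich, Seroussi, and Weinberger on sequential decision relative to randomized finite-state experts, for bounded loss functions with memory. Machines are drawn independently at random, each receives an exponentially distributed budget, and the first machine that is still within its budget is followed. Both the loss and the cost of switching are charged to the number of times the followed machine runs out of budget. This number counts records in an i.i.d. sequence, and is bounded by symmetry. The proof uses no grid, no blocks, no potential function, and no concentration inequality. One choice of the mean budget gives the original $O([(\ln n)/n]^{1/3})$ bound, including its leading constant. Another gives $O([(\ln n)/n]^{1/2})$, a rate that is retained when the horizon is unknown.

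**Index Terms:** Sequential decision, loss functions with memory, randomized finite-state machines, switching costs, records.

## 1 Introduction

In *sequential decision with memory*, an action $b_t\in B$ is chosen after the observations $x^{t-1}=x_1\cdots x_{t-1}$, $x_i\in A$, have been revealed. The actions $b^n=b_1\cdots b_n$ incur the loss

$$\mathcal L(b^n)=\sum_{t=1}^n \ell(b_{t-1},b_t,x_t),$$

where $b_0$ is fixed. We take $0\le\ell\le1$. For losses in $[0,\ell_{\max}]$, all regret bounds are multiplied by $\ell_{\max}$. The sequence $x^n$ is arbitrary but fixed, so probabilities refer only to the randomization of the actions. An *expert* $F$ is a possibly randomized on-line rule. We write $P_F$ for the law of its actions on $x^n$, and $\bar{\mathcal L}_F(x^n)$ for its expected loss.

Let $|A|=\alpha$ and $|B|=\beta$ be finite, and let $S$ be a set of $\gamma$ states. A *randomized finite-state machine* (FSM) consists of an initial state $s_1$, a map $g:S\to B$, and transition probabilities $p(s|s',x)$. It plays $b_t=g(s_t)$ and then draws $s_{t+1}$ from $p(\cdot|s_t,x_t)$. Let $\bar{\mathcal L}^\gamma_{\min}(x^n)$ be the least expected loss of such a machine on $x^n$. The main result of Merhav, Ordentlich, Seroussi, and Weinberger [1, Theorem 4] provides, for every $d>0$, an on-line strategy whose expected loss satisfies

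$$\frac{\bar{\mathcal L}(x^n)-\bar{\mathcal L}^\gamma_{\min}(x^n)}{n}\le\frac32\left(\frac{(1+d)\gamma^2\alpha\ln n}{n}\right)^{1/3}+O(n^{-1/3})+O(n^{-d}) \tag{1}$$

for all $x^n$. For an unknown horizon, the same holds with a larger constant [1, Theorem 5].

The proof in [1] replaces the machines by a finite grid, bounds the rounding error in products of transition matrices, and applies exponential weighting [2, 3] to blocks of observations. Blocks were later made unnecessary by algorithms that seldom switch experts, such as the lazy leader of Kalai and Vempala [4], the *shrinking dartboard* of Geulen, Vöcking, and Winkler [5], and random-walk perturbation [6] (see also [7, 8]). The dartboard is extended to a continuum of experts in [9], but for convex losses, and the loss of an FSM need not be convex in its transition probabilities.

The shortest proof of (1) that we can assemble from this literature keeps the grid and runs one of these algorithms on it. It requires constructing and counting the grid, bounding the accumulated rounding error, bounding the regret on the grid, and bounding the number of switches. For the dartboard, it also requires an induction showing that lazy resampling preserves the exponential weights. This route already gives the rate $[(\ln n)/n]^{1/2}$, for which we claim no priority.

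In this paper, the regret and switching analyses are replaced by two estimates of a single count, and the grid and its error analysis are replaced by the volume of a scaled simplex. The proof of (1) consists of Theorems 1 and 2, and the only general inequality it invokes is Jensen's.

Several of the ideas have earlier sources. In distribution, our strategy is the shrinking dartboard of [5], applied to sample paths instead of experts. The memoryless property of exponential perturbations is exploited in [4]. The symmetry argument for records is classical [10], and a similar harmonic sum counts the moves of the randomized algorithm for uniform metrical task systems [11]. The scaled simplex comes from the analysis of universal portfolios by Blum and Kalai [12]. Our contribution is to derive the whole regret bound from the record count, and to apply it to *realized* losses, so that the expected losses of nearby machines need never be compared.

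Section 2 presents the strategy for generic experts. Section 3 applies it to FSM's, proves (1), and then treats the infinite horizon. Section 4 is a supplement, which verifies (1) also for the particular strategy proposed in [1].

## 2 On-line strategies for dominated sets of experts

**General Approach.** Suppose that we can simulate a single randomized expert $Q$ that *dominates* every expert $F$ in the reference class, in the sense that

$$P_Q\ge e^{-\Lambda}P_F \tag{2}$$

as measures on $B^n$, for some $\Lambda>0$. A typical run of $Q$ may be poor, but among many independent runs there will be good ones. We search for one by following the runs in order, abandoning each when it has lost too much. In this section, $A$ and $B$ need not be finite.

**Finite Horizon Case.** Fix $\mu>0$, and run independent copies $i=1,2,\ldots$ of $Q$ on the observations. Let $\ell_{i,t}$ be the realized loss of copy $i$ at time $t$, computed from its own actions, and let $L_{i,t}=\ell_{i,1}+\cdots+\ell_{i,t}$. Give each copy an independent *budget* $Z_i$, exponentially distributed with mean $\mu$. Copy $i$ *fails* at time

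$$T_i=\min\{t\le n: L_{i,t}>Z_i\},$$

with $T_i=\infty$ if there is no such $t$. At time $t$, the strategy plays the action of the *leader*

$$I_t=\min\{i:T_i\ge t\},$$

the first copy that has not failed before time $t$.

The leader exists almost surely, since some budget exceeds $n$. It is found by simulating finitely many copies on $x^{t-1}$, so the strategy is on-line. Its expected loss is denoted by $\bar{\mathcal L}_\mu(x^n)$.

**Theorem 1** *For every expert $F$ satisfying (2),*

$$\bar{\mathcal L}_\mu(x^n)-\bar{\mathcal L}_F(x^n)\le\frac{2n}{\mu+2}+\mu\Lambda. \tag{3}$$

*Proof:* Let $D$ be the number of times $t\le n$ at which the leader fails. We bound $E[D]$ from below and from above.

For the lower bound, fix $i$ and $t$, and condition on the actions of all copies and on all budgets except $Z_i$. The event $\{I_t=i\}$ is then either empty or equal to $\{Z_i\ge L_{i,t-1}\}$. Given this event, by the memoryless property, copy $i$ fails at time $t$ with probability

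$$1-e^{-\ell_{i,t}/\mu}\ \ge\ \frac{\ell_{i,t}}{\mu+\ell_{i,t}}\ \ge\ \frac{\ell_{i,t}}{\mu+1},$$

where we used $e^y\ge1+y$. Averaging, and summing over $i$ and $t$, gives $E\sum_t\ell_{I_t,t}\le(\mu+1)E[D]$. The strategy loses exactly $\ell_{I_t,t}$ at time $t$ unless the leader failed at time $t-1$, in which case it loses at most 1. Hence,

$$\bar{\mathcal L}_\mu(x^n)\le(\mu+2)E[D]. \tag{4}$$

For the upper bound, let $W=\Pr\{T_1>n\}$. Copy $i$ fails as leader only if it sets a record, that is, only if $T_1,\ldots,T_i$ are all at most $n$ and $T_i$ is strictly the largest. The $T_j$ are i.i.d., and at most one of the first $i$ is strictly the largest. By symmetry, this event has probability at most $(1-W)^i/i$. Hence,

$$E[D]\le\sum_{i\ge1}\frac{(1-W)^i}{i}=\ln\frac1W. \tag{5}$$

By (2) and Jensen's inequality,

$$W=E_Q\,e^{-\mathcal L(b^n)/\mu}\ \ge\ e^{-\Lambda}E_F\,e^{-\mathcal L(b^n)/\mu}\ \ge\ e^{-\Lambda-\bar{\mathcal L}_F(x^n)/\mu}. \tag{6}$$

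Together, (4)–(6) give $\frac{\mu}{\mu+2}\bar{\mathcal L}_\mu(x^n)\le\bar{\mathcal L}_F(x^n)+\mu\Lambda$. Since $\bar{\mathcal L}_\mu(x^n)\le n$, (3) follows. $\square$

**Discussion.** The leader at time $t$ is a run of $Q$ conditioned on not having failed, so its law is $P_Q$ reweighted by $e^{-\mathcal L(b^{t-1})/\mu}$. It is kept with probability $e^{-\ell_{I_t,t}/\mu}$, and redrawn otherwise. This is the connection with [5], although the proof never needs to identify the leader's law.

For a finite set of $\lambda$ experts, let $Q$ follow one of them chosen uniformly, so that (2) holds with $\Lambda=\ln\lambda$. The first tuning in Theorem 2 below then bounds the normalized regret by $\frac32[(\ln\lambda)/n]^{1/3}$, which is the bound of [1, Theorem 1] without its remainder terms. If these experts cannot be simulated but report their expected losses, let $\ell_{i,t}$ be the expected loss of the expert chosen by copy $i$. The leaders are then independent of the experts' actions, so (4) and (5) still hold, and $W\ge\lambda^{-1}e^{-\bar{\mathcal L}_F(x^n)/\mu}$ is immediate.

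## 3 On-line strategies for randomized finite-state experts

We now let $Q$ draw a machine uniformly at random and run it. Thus, $s_1$ is uniform on $S$, the map $g$ is uniform on $B^S$, and each of the $\alpha\gamma$ rows $q(\cdot|s',x)$ is uniform on the simplex $\Delta$ of probability vectors on $S$, all independently. Define

$$\Lambda_n=\alpha\gamma(\gamma-1)\ln n+\gamma\ln\beta+\ln\gamma+1.$$

**Theorem 2** *For every $n\ge1$ and every $x^n$,*

$$\frac{\bar{\mathcal L}_\mu(x^n)-\bar{\mathcal L}^\gamma_{\min}(x^n)}{n}\le
\begin{cases}
\frac32(\Lambda_n/n)^{1/3} & \text{if } \mu=\frac12(n/\Lambda_n)^{2/3},\\[4pt]
(8\Lambda_n/n)^{1/2} & \text{if } \mu=(2n/\Lambda_n)^{1/2}.
\end{cases} \tag{7}$$

Since $\Lambda_n\le\gamma^2\alpha\ln n+O(1)$, the first bound gives (1), even with $d=0$ in the leading term and without the term $O(n^{-d})$. The second bound is of smaller order.

*Proof:* Fix a machine $F$. For each row $p$ of its transition probabilities, the vectors $q\in\Delta$ with $q\ge(1-\frac1n)p$ entrywise form the set $(1-\frac1n)p+\frac1n\Delta$. This set occupies a fraction $n^{-(\gamma-1)}$ of $\Delta$. Therefore, with probability

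$$\gamma^{-1}\beta^{-\gamma}n^{-\alpha\gamma(\gamma-1)}=e^{1-\Lambda_n},$$

the drawn machine has the initial state and the map $g$ of $F$, and satisfies $q\ge(1-\frac1n)p$ in every row. A state sequence $s_1\cdots s_n$ involves $n-1$ transitions, so such a machine gives it at least $(1-\frac1n)^{n-1}\ge e^{-1}$ times the probability that $F$ gives it. Thus, (2) holds with $\Lambda=\Lambda_n$.

Now apply Theorem 1, using $\mu+2\ge2\sqrt{2\mu}$ for the first bound and $\mu+2\ge\mu$ for the second. $\square$

This completes the proof of (1). The companion results of [1] follow by restarting the strategy.

**Infinite Horizon Case.** As in [1], we cut the observations into segments. On each segment the strategy starts afresh, with independent randomness, as if the preceding action were $b_0$. This misstates its loss by at most 1 per boundary. Similarly, conditioned on its state at the start of a segment, an FSM acts on that segment as an FSM with that initial state, and only its first loss is affected by the preceding action. Consequently, if $k$ boundaries cut $x^n$ into segments $Y_j$, then

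$$\sum_j\bar{\mathcal L}^\gamma_{\min}(Y_j)\le\bar{\mathcal L}^\gamma_{\min}(x^n)+k. \tag{8}$$

Take segments of lengths $2^j$, $j=0,1,\ldots$, and on segment $j$ use the second tuning in (7) for the horizon $2^j$. Denote the resulting expected loss by $\bar{\mathcal L}_{\rm ih}(x^n)$.

**Theorem 3** *For every infinite sequence and every $n\ge1$,*

$$\frac{\bar{\mathcal L}_{\rm ih}(x^n)-\bar{\mathcal L}^\gamma_{\min}(x^n)}{n}\le10\left(\frac{\Lambda_n}{n}\right)^{1/2}+\frac{2\log_2n}{n}.$$

The right-hand side is $o(n^{-1/3})$, so it implies the bound of [1, Theorem 5].

*Proof:* Time $n$ falls in segment $J=\lfloor\log_2n\rfloor$. For fixed $\mu$, the bound (3) with $\Lambda=\Lambda_n$ increases with $n$. Hence, the regret on segment $j\le J$, complete or not, is at most $(8\cdot2^j\Lambda_{2^j})^{1/2}\le(8\cdot2^j\Lambda_n)^{1/2}$. By (8), and allowing for the $J$ restarts, the total regret is at most

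$$\sum_{j=0}^J(8\cdot2^j\Lambda_n)^{1/2}+2J\ \le\ (2+\sqrt2)(8n\Lambda_n)^{1/2}+2J\ \le\ 10(n\Lambda_n)^{1/2}+2J.\qquad\square$$

**Almost-Sure Convergence.** Shorter segments give almost-sure convergence for all numbers of states at once. Let segment $j=1,2,\ldots$ have length $j$, and use $\mu=\sqrt j$ on it. Let $Q$ first choose the number of states, taking the value $\gamma\ge1$ with probability $2^{-\gamma}$. Denote the realized loss of this strategy by $\mathcal L_{\rm as}(x^n)$.

**Corollary 1** *For every infinite sequence and every $\gamma$,*

$$\limsup_{n\to\infty}\frac{\mathcal L_{\rm as}(x^n)-\bar{\mathcal L}^\gamma_{\min}(x^n)}{n}\le0\quad\text{a.s.},$$

*and the same holds with $E[\mathcal L_{\rm as}(x^n)]$ in place of $\mathcal L_{\rm as}(x^n)$.*

*Proof:* Let $V_j\in[0,j]$ be the realized loss on the $j$-th segment $Y_j$, computed with preceding action $b_0$. Theorem 1, with $\Lambda=\Lambda_j+\gamma\ln2$, gives

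$$E[V_j]\le\bar{\mathcal L}^\gamma_{\min}(Y_j)+O\big(\sqrt j\ln(j+1)\big).$$

Let $J=O(\sqrt n)$ be the number of segments completed by time $n$. By (8), $\sum_{j\le J}E[V_j]\le\bar{\mathcal L}^\gamma_{\min}(x^n)+o(n)$. The boundaries and the unfinished segment cost at most $2J$, so $\mathcal L_{\rm as}(x^n)\le\sum_{j\le J}V_j+2J$. This proves the claim in expectation.

Kolmogorov's strong law [13] states that if the $V_j$ are independent, $a_j\uparrow\infty$, and $\sum_j\mathrm{Var}(V_j)/a_j^2<\infty$, then $a_J^{-1}\sum_{j\le J}(V_j-E[V_j])\to0$ almost surely. It applies with $a_j=j(j+1)/2$, and since $a_J\le n$, the almost-sure claim follows. $\square$

This is the conclusion of [1, Theorem 6]. Since the strategy does not depend on $\gamma$, letting $\gamma\to\infty$ also gives that of [1, Corollary 1].

## 4 The block strategy for a grid of machines

In [1], the bound (1) is stated for a specific strategy. For completeness, we prove that statement too. The weighting step is the standard one, also used in [1], while domination replaces the expansion of matrix products. Nothing in Sections 2 and 3 depends on this section.

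Assume $\beta\ge2$, since otherwise there is no regret. Set

$$\epsilon=\frac1{\lceil n^{1+d}\rceil\gamma^2},\qquad \lambda=\gamma\beta^\gamma\epsilon^{-\gamma^2\alpha},\qquad v=\left(\frac{\ln\lambda}{n}\right)^{1/3},\qquad M=\left\lceil\frac2v\right\rceil,\qquad \eta=2v^2.$$

Let $\mathcal G$ be the set of machines whose transition probabilities are multiples of $\epsilon$. A row has at most $(1+1/\epsilon)^{\gamma-1}\le\epsilon^{-\gamma}$ possible values, so $|\mathcal G|\le\lambda$. After $t=0,M,2M,\ldots$ observations, the strategy draws $G\in\mathcal G$ with probability proportional to $e^{-\eta\bar{\mathcal L}_G(x^t)}$. During the next block it follows a fresh run of $G$, simulated from time 1. Denote its expected loss by $\bar{\mathcal L}_{\rm bl}(x^n)$.

**Theorem 4** *For every $x^n$,*

$$\frac{\bar{\mathcal L}_{\rm bl}(x^n)-\bar{\mathcal L}^\gamma_{\min}(x^n)}{n}\le\frac32v+\frac14v^2+n^{-d}.$$

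Since $\ln\lambda=(1+d)\gamma^2\alpha\ln n+O(1)$, this gives (1).

*Proof:* Fix a machine $F$. For each of its rows $p$, round the entries of $(1-\gamma\epsilon)p$ up to multiples of $\epsilon$. They sum to at most 1, and we add the deficit to any one entry. The resulting machine $F'\in\mathcal G$ satisfies

$$P_{F'}\ge(1-\gamma\epsilon)^{n-1}P_F\ge(1-n^{-d})P_F.$$

Integrating the function $n-\mathcal L(b^n)\in[0,n]$ gives $\bar{\mathcal L}_{F'}(x^n)\le\bar{\mathcal L}_F(x^n)+n^{1-d}$.

Hoeffding's lemma [14] states that $\ln E[e^{-\eta U}]\le-\eta E[U]+\eta^2m^2/8$ for a random variable $U\in[0,m]$. For a block of length $m\le M$, let $U$ be the expected loss on that block of the machine drawn for it. The left-hand side is then the increment of $\ln\sum_Ge^{-\eta\bar{\mathcal L}_G(x^t)}$ over the block. These increments sum to at least $-\eta\bar{\mathcal L}_{F'}(x^n)-\ln\lambda$, and the squared block lengths sum to at most $nM$. There are at most $n/M$ block boundaries, each costing at most 1. Therefore,

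$$\bar{\mathcal L}_{\rm bl}(x^n)-\bar{\mathcal L}_{F'}(x^n)\le\frac{\ln\lambda}{\eta}+\frac{\eta nM}{8}+\frac nM\le n\left(\frac32v+\frac14v^2\right).$$

Adding the two bounds proves the theorem. $\square$
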